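# A Sharp Mixing Threshold for the Almost Sure Convergence of Off-Policy Differential Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential temporal difference (TD) learning evaluates policies under the average reward criterion. When its learning rates do not use state visit counts, the off-policy algorithm is known to converge if the ratio $\eta$ between its two learning rates is small, and it can be unstable otherwise. We determine how much look-ahead removes this instability. On $N$ states, off-policy $n$-step differential TD converges almost surely for every behavior policy once $n\ge t_{\rm mix}(\varepsilon)$, where $t_{\rm mix}$ is the mixing time of the target policy, $\varepsilon\le 1/4$, and $\varepsilon/(1-2\varepsilon)\le(2+2\sqrt2)\sqrt{\eta+1/N}$. The constant $2+2\sqrt2$ is optimal. For $\varepsilon\le1/25$, we find in closed form the exact boundary between guaranteed convergence and possible almost sure divergence. In particular, for all large $N$, the largest mixing level that guarantees convergence for every $\eta$ is exactly $(2+2\sqrt2)/(\sqrt N+\sqrt2)$.

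## 1 Introduction

Many reinforcement learning (RL) tasks never terminate, and a natural objective for them is the reward earned per step in the long run. Differential TD (Wan et al., 2021) learns this average reward and its value function from a single stream of possibly off-policy data. A parameter $\eta>0$ sets the learning rate of the reward estimate relative to that of the values.

The original analysis covers every $\eta$, but it indexes the learning rate by a *local clock*, the number of visits to the current state. Blaser, Wang, and Zhang (2026) remove the local clock and introduce the $n$-step algorithm. They prove on-policy convergence for all $n$ and $\eta$. Off-policy, they prove convergence when $\eta$ is below an unspecified constant, when $\eta\le2\min_{i,j}P_\pi^n(i,j)$, or when the target transition matrix $P_\pi^n$ is doubly stochastic. Antrobius and Zhang (2026) show that some restriction is necessary, by constructing a one-step instance with unstable mean dynamics.

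These results give little guidance for choosing $n$ and $\eta$. On $N$ states, the explicit bound on $\eta$ is at most $2/N$, however large $n$ is. The stability criteria of Antrobius and Zhang are exact for a given instance, but they require its full transition matrix and behavior distribution. This leads to our question:

> *How far must differential TD look ahead to converge under every behavior policy?*

The mean dynamics are governed by the matrix $D_\mu(I-P_\pi^n+\eta ee^\top)$, where the diagonal matrix $D_\mu$ holds the visitation frequencies of the behavior policy. These frequencies can be arbitrarily unbalanced, so the question is one of $D$-stability. We answer it by studying the geometry of an eigenvector at the point where stability is lost.

We make three contributions. Write $\kappa\doteq2+2\sqrt2$.

First, we prove almost sure convergence for every behavior policy whenever $n\ge t_{\rm mix}(\varepsilon)$ for some $\varepsilon\le1/4$ with

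$$\frac{\varepsilon}{1-2\varepsilon}\le\kappa\sqrt{\eta+\frac1N}. \tag{1}$$

Thus a larger $\eta$ needs less look-ahead. For example, one standard mixing time $t_{\rm mix}(1/4)$ suffices for every $\eta\ge1/93$, on any number of states. For arbitrary $n$, we also give one explicit condition that contains all three off-policy conditions of Blaser et al.

Second, for $\varepsilon\le1/25$ we weaken (1) to the following condition, where $M\doteq N-2$:

$$\sqrt N\le\sqrt{1+\eta+\eta M(1+\varepsilon)}+\sqrt{(1+\eta)(1+M(1-\varepsilon))}+\sqrt{2(1+\eta M)}. \tag{2}$$

Third, whenever (2) fails, we construct an instance on which the iterates diverge almost surely. Hence (2) is necessary and sufficient for $\varepsilon\le 1/25$, and $\kappa$ is the best possible constant in (1).

## 2 Background

We write $e$ for the all-one vector, $e_s$ for a coordinate vector, $\sum f$ for the sum of the entries of $f$, and $\operatorname{sp}(f)\doteq\max f-\min f$. Products and inequalities of vectors are entrywise. A matrix is *strictly positive stable* if all its eigenvalues have positive real parts.

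**Definition 2.1.** A matrix $B$ is *$D$-stable* if $DB$ is strictly positive stable for every positive diagonal matrix $D$.

We consider a Markov decision process (MDP) with a finite state space $\mathcal S$ of size $N$, finitely many actions, and rewards $R_{t+1}=r(S_t,A_t)$. The target policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, stationary distribution $d_\pi$, and average reward $\bar J_\pi=d_\pi^\top r_\pi$. The solutions of the Bellman equation $v=r_\pi-\bar J_\pi e+P_\pi v$ form the line $\mathcal V_*=\{v_\pi+ce:c\in\mathbb R\}$.

Actions are drawn from a behavior policy $\mu$ with stationary distribution $d_\mu$. We set $D_\mu\doteq\operatorname{diag}(d_\mu)$ and $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$.

The mixing time of the target policy is

$$t_{\rm mix}(\varepsilon)\doteq\min\Big\{k\ge1:\max_s\|P_\pi^k(s,\cdot)-d_\pi\|_{\rm TV}\le\varepsilon\Big\}.$$

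The distance in this definition is nonincreasing in $k$, and $t_{\rm mix}(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\,t_{\rm mix}(1/4)$ (Levin and Peres, 2017, Chapter 4).

With the look-ahead $n$ fixed, we abbreviate $P\doteq P_\pi^n$, $\langle f\rangle\doteq d_\pi^\top f$, and $\operatorname{Var}f\doteq\langle f^2\rangle-\langle f\rangle^2$. The Dirichlet form of $P$ is

$$\mathcal E(f)\doteq\langle f(f-Pf)\rangle=\tfrac12\sum_{j,k}d_\pi(j)P_{jk}(f_j-f_k)^2.$$

## 3 Differential Temporal Difference Learning

We study the $n$-step algorithm of Blaser et al. (2026), indexing the iterates by the number of updates:

$$
\begin{aligned}
\delta_t&=R_{t+1:t+n}-nJ_t+v_t(S_{t+n})-v_t(S_t),\\
J_{t+1}&=J_t+\tfrac\eta n\alpha_t\rho_{t:t+n-1}\delta_t,\\
v_{t+1}&=v_t+\alpha_t\rho_{t:t+n-1}\delta_t\,e_{S_t}.
\end{aligned}\tag{3}
$$

Here $R_{t+1:t+n}\doteq\sum_{k=1}^nR_{t+k}$ and $\rho_{t:t+n-1}\doteq\prod_{k=0}^{n-1}\rho_{t+k}$.

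As observed by Wan et al. (2021), $nJ_t-\eta\sum v_t$ does not change with $t$. Its value can be absorbed into a constant shift of the rewards, so we take it to be zero. Then

$$v_{t+1}=v_t+\alpha_t(\hat r_t-\hat A_tv_t), \tag{4}$$

where

$$\hat A_t\doteq\rho_{t:t+n-1}e_{S_t}(e_{S_t}-e_{S_{t+n}}+\eta e)^\top,\qquad \hat r_t\doteq\rho_{t:t+n-1}R_{t+1:t+n}e_{S_t}.$$

The stationary means of $\hat A_t$ and $\hat r_t$ are $D_\mu B$ and $D_\mu r^{(n)}$, where

$$B\doteq I-P+\eta ee^\top,\qquad r^{(n)}\doteq\sum_{k=0}^{n-1}P_\pi^kr_\pi.$$

## 4 Convergence of Differential Temporal Difference Learning

The following assumptions hold throughout this section.

**Assumption 4.1 (Ergodicity and coverage).** Both $\pi$ and $\mu$ induce irreducible aperiodic chains, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.

**Assumption 4.2.** The learning rates are deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

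This covers polynomial learning rates with exponents in $(1/2,1]$. We say that (3) *converges* if, from every initialization, almost surely $J_t\to\bar J_\pi$ and $v_t$ tends to a point of $\mathcal V_*$.

The proof has two stages. We first show that a failure of convergence produces two vectors satisfying one quadratic identity at each state. We then show that these identities are incompatible with our conditions.

**Lemma 4.3.** *If $B$ is $D$-stable, then (3) converges.*

*Proof.* The windows $(S_t,A_t,\dots,S_{t+n})$ form a finite irreducible aperiodic chain on the paths that are possible under $\mu$. By Lemma A.1, $v_t\to v_\infty\doteq B^{-1}r^{(n)}$ almost surely. Multiplying $Bv_\infty=r^{(n)}$ by $d_\pi^\top$ gives $\eta\sum v_\infty=n\bar J_\pi$, so $J_t\to\bar J_\pi$. It follows that $(I-P)v_\infty=r^{(n)}-n\bar J_\pi e=(I-P)v_\pi$. Since $P$ is irreducible, $v_\infty\in\mathcal V_*$. ∎

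The next lemma starts from the standard argument that eigenvalues must cross the imaginary axis, which Antrobius and Zhang (2026) also use.

**Lemma 4.4.** *Suppose $B$ is not $D$-stable. Then there are $x,y\in\mathbb R^N$ and numbers $\theta_j>0$ with*

$$\sum x=0,\qquad\max x=1,\qquad\beta\doteq\eta\sum y>0,\qquad\gamma\doteq-\langle y\rangle>0,$$

*such that $x'\doteq Px$ and $y'\doteq Py-\beta e$ satisfy, at every state $j$,*

$$x'_j-x_j=\theta_jy_j,\qquad y_j-y'_j=\theta_jx_j, \tag{5}$$

$$x_j(x'_j-x_j)=y_j(y_j-y'_j). \tag{6}$$

*Moreover,*

$$\mathcal E(x)+\mathcal E(y)=\beta\gamma. \tag{7}$$

*Proof.* We have $Be=\eta Ne$, and $B$ acts as $I-P$ modulo $\operatorname{span}(e)$. The eigenvalues of $P$ on this quotient have modulus below one, so $B$ is strictly positive stable.

Move $D$ along a segment from $I$ to a positive diagonal matrix for which stability fails. Since $DB$ stays nonsingular, at some point $DBz=i\omega z$ with $\omega>0$ and $z\ne0$. Rotate $z=x+iy$ so that $\eta\sum z=i\beta$ with $\beta\ge0$, and put $\theta_j=\omega/D_{jj}$. The eigenvalue equation becomes

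$$x'_j+iy'_j=(1-i\theta_j)z_j,$$

which is (5). Both sides of (6) equal $\theta_jx_jy_j$, and averaging (6) under $d_\pi$ gives (7).

If $x=0$, then (5) gives $y=0$. So $x$ is nonzero and sums to zero, whence $\mathcal E(x)>0$. By (7), $\beta$ and $\gamma$ are positive. A positive rescaling gives $\max x=1$. ∎

### 4.1 Arbitrary Look-Ahead

Identity (7) already unifies the three off-policy conditions of Blaser et al. With $\inf\emptyset=\infty$, define

$$\eta_0\doteq\frac4N\inf\Big\{\mathcal E(f):\frac1N\sum f-\langle f\rangle=1\Big\}.$$

**Theorem 4.5.** *If $\eta\le\eta_0$, then $B$ is $D$-stable and (3) converges. Moreover, $\eta_0>0$, $\eta_0\ge2\min_{j,k}P_{jk}$, and $\eta_0=\infty$ when $P$ is doubly stochastic.*

*Proof.* Suppose $B$ is not $D$-stable, and put $m=\frac1N\sum y>0$. Then $y/(m+\gamma)$ is feasible in the definition of $\eta_0$, so

$$\tfrac N4\eta_0(m+\gamma)^2\le\mathcal E(y)<\beta\gamma=\eta Nm\gamma\le\tfrac N4\eta(m+\gamma)^2.$$

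Thus $\eta>\eta_0$.

Positivity of $\eta_0$ holds because $\mathcal E$ is positive definite modulo constants and the constraint functional vanishes on constants. For feasible $f$, Jensen's inequality gives

$$\mathcal E(f)\ge\frac N2\Big(\min_{j,k}P_{jk}\Big)\sum_{j,k}\frac{d_\pi(j)}N(f_k-f_j)^2\ge\frac N2\min_{j,k}P_{jk}.$$

If $P$ is doubly stochastic, then $d_\pi$ is uniform and no $f$ is feasible. ∎

### 4.2 Look-Ahead Beyond the Mixing Time

We now remove the upper bound on $\eta$.

**Assumption 4.6.** The look-ahead satisfies $n\ge t_{\rm mix}(\varepsilon)$, where $0<\varepsilon\le1/4$.

Lemma B.1 shows that every real vector $f$ then satisfies

$$|(Pf)_j-\langle f\rangle|\le\varepsilon\operatorname{sp}(f),\qquad\operatorname{Var}f\le4\mathcal E(f), \tag{8}$$

$$(Pf)_j\le\varepsilon\max f+(1-\varepsilon)\langle f\rangle+2\sqrt{\varepsilon(1-\varepsilon)\mathcal E(f)}. \tag{9}$$

In the next three lemmas, Assumption 4.6 holds, $B$ is not $D$-stable, and $x,y$ are the vectors of Lemma 4.4.

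**Lemma 4.7.** *Every entry of $x'$ is positive.*

*Proof.* Let $z=x+iy$, $z'=x'+iy'$, and $c=\langle z'\rangle$. Then $\operatorname{Im}c=-\gamma-\beta<0$. By (5), $z_j=g_jz'_j$, where $g_j=(1-i\theta_j)^{-1}$ satisfies $|g_j-\frac12|=\frac12$ and $\arg g_j\in(0,\pi/2)$.

Let $\Delta=\max_{j,k}|z_j-z_k|$. Applying (8) to the real part of each rotation of $z$ gives $|z'_j-c|\le\Delta/4$. The identity

$$z_j-z_k=(g_j-g_k)c+g_j(z'_j-c)-g_k(z'_k-c)$$

gives $\Delta\le|c|+\Delta/2$. Hence $|z'_j-c|\le|c|/2$, and so $|\arg(z'_j/c)|\le\pi/6$.

Every $z_j/c$ therefore lies in the convex cone of arguments $(-\pi/6,2\pi/3)$. So does their sum $i\beta/(\eta c)$, which gives $\arg c\in(-\pi/6,2\pi/3)$. Since $\operatorname{Im}c<0$, we have $\arg c\in(-\pi/6,0)$. Thus $\arg z'_j\in(-\pi/3,\pi/6)$. ∎

Let $\mathcal S_-\doteq\{j:x_j<0\}$, which is nonempty. Lemma 4.7 and (5) give two sign rules:

$$x_j<0\implies0<y_j<y'_j,\qquad\quad y_j\le0\implies x_j\ge x'_j>0\ \text{ and }\ y'_j<y_j. \tag{10}$$

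Label by $0$ a state with $x_0=1$, and by $1$ a state maximizing $y$. Since $x'_0\le1$, equation (5) gives $y_0\le0$. Since $\sum y>0$, we have $y_1>0$, so the two states are distinct. Define

$$w\doteq-\min y\ge0,\qquad H\doteq\varepsilon y_1-(1-\varepsilon)\beta,\qquad u\doteq y_1+\frac\beta3,\qquad q\doteq1-2\varepsilon-\frac32\varepsilon^2\ge\frac25.$$

**Lemma 4.8.** *The following bounds hold.*

1. *$\max y'\le H$ and $0<H\le\varepsilon y_1$.*
2. *$0<x_1<1$, $\;y_1^2\le\frac13$, and $(1-\varepsilon)u^2\le(1-\varepsilon)y_1(y_1+\beta)\le x_1(1-x_1)$.*
3. *$w\le4\varepsilon y_1\le y_1$.*
4. *$\min x'\ge q$ and $\min x\ge-\varepsilon^2$.*

*Proof.* For part 1, (7) and (9) give

$$(Py)_j\le\varepsilon y_1-(1-\varepsilon)\gamma+2\sqrt{\varepsilon\beta\cdot(1-\varepsilon)\gamma}\le\varepsilon y_1+\varepsilon\beta.$$

Hence $y'_j\le H$. By (10), $\max y'>0$, so $H>0$.

For part 2, we have $y_1-y'_1\ge(1-\varepsilon)(y_1+\beta)>0$, so $x_1>0$ by (5). Equation (6) and $x'_1\le1$ now give

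$$(1-\varepsilon)y_1(y_1+\beta)\le x_1(1-x_1)\le\tfrac14.$$

This implies $x_1<1$ and $y_1^2\le1/3$. Also, $H>0$ gives $\beta<y_1/3$, and therefore $u^2\le y_1(y_1+\beta)$.

For part 3, (8) gives $\operatorname{sp}(y')\le2\varepsilon(y_1+w)$. Since $\max y'>0$, every $y'_j$ exceeds $-2\varepsilon(y_1+w)$. Applying (10) at a minimizer of $y$ gives $w<2\varepsilon(y_1+w)$, so $w\le y_1$. It follows that $w\le4\varepsilon y_1$ and $\min y'>-4\varepsilon y_1$.

For part 4, we have $-4\varepsilon y_1<y'_0<0$, so (6) gives

$$x'_0=1+y_0(y_0-y'_0)\ge1-\tfrac14(y'_0)^2\ge1-\tfrac43\varepsilon^2.$$

Let $j$ minimize $x$, and put $m=-x_j$. By (6), (8), and (10),

$$m(x'_j+m)\le\frac{H^2}4\le\frac{\varepsilon^2}{12},\qquad\min x'\ge1-\frac43\varepsilon^2-2\varepsilon(1+m).$$

The first inequality gives $m\le\varepsilon/3$, and the second then gives $\min x'\ge3/8$. Using them once more gives $m\le\frac29\varepsilon^2$ and $\min x'\ge1-2\varepsilon-\frac{13}9\varepsilon^2\ge q$. ∎

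The entries of $x$ sum to zero, so its small negative entries must balance all the positive ones. The next lemma limits how much they can balance. Define

$$Z\doteq\sum_{k\ne0,1}\max\{x_k,0\},\qquad T\doteq\sum_{j\in\mathcal S_-}y_j>0,\qquad\zeta\doteq\eta+\frac1N.$$

Note that $|\mathcal S_-|\le M=N-2$ and $\sum_{j\in\mathcal S_-}|x_j|=1+x_1+Z$.

**Lemma 4.9.** *We have*

$$(1-2\varepsilon)^2\big(1+x_1+(1-9\varepsilon^2)Z\big)<\frac{\varepsilon^2}{4\zeta}(1-\varepsilon)u^2.$$

*Proof.* For $j\in\mathcal S_-$, equation (6) and Lemma 4.8 give $q|x_j|\le Hy_j-y_j^2$. Summing and applying Cauchy–Schwarz,

$$q(1+x_1+Z)\le HT-T^2/M. \tag{11}$$

A state $k\ne0$ with $y_k\le0$ contributes at least $q$ to $Z$, by (10). There are thus at most $Z/q$ such states, and

$$\beta/\eta=\sum y\ge T+y_1-w-wZ/q\ge T-wZ/q.$$

Put $T_0=\min\{T,\beta/\eta\}>0$. Then $0\le T-T_0\le wZ/q$, so the right side of (11) is at most $HT_0-T_0^2/M+HwZ/q$.

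Lemma 4.8 gives $Hw/q^2\le\frac{25}3\varepsilon^2\le9\varepsilon^2$. Also, $H=\varepsilon u-(1-\frac23\varepsilon)\beta$ and $\beta\ge\eta T_0$. Therefore

$$
\begin{aligned}
q\big(1+x_1+(1-9\varepsilon^2)Z\big)&\le HT_0-T_0^2/M\\
&<\varepsilon uT_0-(1-\tfrac23\varepsilon)\zeta T_0^2\le\frac{\varepsilon^2u^2}{4\zeta(1-\frac23\varepsilon)}.
\end{aligned}
$$

To finish, note that

$$q(1-\varepsilon)(1-\tfrac23\varepsilon)-(1-2\varepsilon)^2=\varepsilon\big(\tfrac13-\tfrac32\varepsilon+\tfrac76\varepsilon^2-\varepsilon^3\big)>0,$$

because the cubic in parentheses is decreasing and equals $1/64$ at $\varepsilon=1/4$. ∎

**Theorem 4.10.** *If Assumption 4.6 and condition (1) hold, then $B$ is $D$-stable.*

*Proof.* Otherwise, Lemmas 4.8 and 4.9 give

$$\frac1{x_1}+\frac2{1-x_1}=\frac{1+x_1}{x_1(1-x_1)}<\frac{\varepsilon^2}{4\zeta(1-2\varepsilon)^2}\le\frac{\kappa^2}4=(1+\sqrt2)^2.$$

By Cauchy–Schwarz, the left side is at least $(1+\sqrt2)^2$. ∎

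**Corollary 4.11.** *If Assumption 4.6 and condition (1) hold, then (3) converges. In particular:*

1. *Every $n\ge t_{\rm mix}(1/4)$ suffices if $\eta+1/N\ge1/93$.*
2. *For a universal constant $C$, every $n\ge C\,t_{\rm mix}(1/4)\log(2+\min\{N,1/\eta\})$ suffices.*

*Proof.* Apply Lemma 4.3. Part 1 follows from $4\kappa^2>93$. For part 2, take $\varepsilon=\min\{1/4,\kappa\sqrt\zeta/2\}$ and use the bound on $t_{\rm mix}(\varepsilon)$ from Section 2. ∎

### 4.3 The Exact Boundary

Abbreviate

$$X\doteq1+\eta+\eta M(1+\varepsilon),\qquad U\doteq1+M(1-\varepsilon),\qquad V\doteq1+\eta M.$$

Condition (2) then reads $\sqrt N\le\Phi$, where $\Phi\doteq\sqrt X+\sqrt{(1+\eta)U}+\sqrt{2V}$.

If instability occurred under (2), Lemma 4.9 would be nearly tight. This constrains the eigenvector enough to repeat the argument without loss.

**Theorem 4.12.** *Let $N\ge3$, and let Assumption 4.6 hold with $\varepsilon\le1/25$. If (2) holds, then $B$ is $D$-stable.*

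*Proof.* Suppose not, and keep the notation of Section 4.2. Now $q\ge9/10$. By Theorem 4.10, condition (1) fails, which implies $\eta<\varepsilon$. By Lemma B.2, condition (2) implies $\varepsilon^2<\kappa^2\zeta$. Since

$$\kappa^2/4<5.83<7(1-2\varepsilon)^2(1-9\varepsilon^2),$$

Lemmas 4.8 and 4.9 give

$$1+x_1+Z<7(1-\varepsilon)u^2\le7x_1(1-x_1). \tag{12}$$

*Step 1: the other states are separated from states $0$ and $1$.* By (12), $0\le Z<6x_1-7x_1^2-1$. This quadratic is at most $2/7$, is always less than $x_1$, and is negative for $x_1\ge2/3$. Hence

$$x_1<\tfrac23,\qquad x_k\le Z<\min\{x_1,\tfrac27\}\quad(k\ne0,1).$$

By (10) and $\min x'\ge9/10$, we have $y_k>0$ for all $k\ne0$. Thus $y_0=-w$, and

$$\beta+\eta w=\eta\sum_{k\ne0}y_k\ge\eta(y_1+T). \tag{13}$$

We claim that

$$y_k\le(1-\varepsilon)y_1\qquad(k\ne0,1). \tag{14}$$

If $x_k\le0$, then (5) gives $y_k\le y'_k\le\varepsilon y_1$. If $x_k>0$ and (14) fails, then (6), Lemma 4.8, and (12) give

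$$x_k(1-x_k)\ge y_k(y_k-H)>(1-2\varepsilon)(1-\varepsilon)y_1(y_1+\beta)>\tfrac{23}{175}(1+2x_k).$$

On the other hand, $x_k\le2/7$ gives $(2-7x_k)(5-11x_k)\ge0$, that is, $x_k(1-x_k)\le\frac{10}{77}(1+2x_k)$. Since $\frac{10}{77}<\frac{23}{175}$, this proves (14).

*Step 2: the stationary distribution concentrates on state $0$.* Put $f=e-x$. Then $f_0=0$, $f_k\ge1/3$ for $k\ne0$, and $\langle f\rangle=1-\langle x'\rangle\le1/10$. By (7) and (8),

$$\tfrac15\langle f\rangle\le\big(\tfrac13-\langle f\rangle\big)\langle f\rangle\le\operatorname{Var}f\le4\beta\gamma.$$

Since $H>0$ gives $\beta<1/24$, we obtain $\langle f\rangle\le\gamma$. Moreover, $y+we\le4f$: both sides vanish at state $0$, and elsewhere $y_k+w\le2y_1<4/3$. Averaging gives

$$\langle f\rangle\le\gamma,\qquad w\le5\gamma. \tag{15}$$

*Step 3: the inequality at state $1$.* Let $g=x_1x+y_1y$. Equation (6) says that $(Pg)_1=g_1+\beta y_1>g_1$. By Step 1, $g_k\le g_1$ for all $k\ne0$. The maximum of $g$ must therefore be $g_0=x_1-y_1w$, and so $g_1+\beta y_1\le g_0$. Using (13) and $\eta<1$,

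$$(1+\eta)y_1^2+\eta y_1T\le x_1(1-x_1). \tag{16}$$

*Step 4: the inequality on $\mathcal S_-$.* Fix $j\in\mathcal S_-$, and put $\sigma=|x_j|/y_j$ and $\ell=y+\sigma f$. Equation (6) gives $\sigma\le H/q\le\frac{10}9\varepsilon y_1\le\varepsilon$. For $k\ne0,1$, inequality (14) gives

$$\ell_k-\ell_1\le-\varepsilon y_1+\sigma(\tfrac23+\varepsilon^2)<0.$$

Thus $\max\ell=\ell_1$ and $\min\ell=\ell_0=-w$. By (8) and (15),

$$(P\ell)_j\le-\gamma+\varepsilon\gamma+\varepsilon(\ell_1+w)<\varepsilon\ell_1-\eta w,$$

because $\varepsilon\gamma+(\varepsilon+\eta)w\le11\varepsilon\gamma<\gamma$.

Equation (6) can be written as $x_j^2+y_j^2=y_j(P\ell)_j-\beta y_j-|x_j|$. Substituting the last bound and (13),

$$x_j^2+(1-\varepsilon+\varepsilon x_1)|x_j|<y_j\big(\varepsilon y_1-\eta(y_1+T)\big)-y_j^2.$$

Sum over $\mathcal S_-$, apply Cauchy–Schwarz to both sums of squares, and use $\sum_{j\in\mathcal S_-}|x_j|\ge1+x_1$. After multiplying by $M$, we get

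$$\big(2x_1+(1-x_1)\big)\big(U(1-x_1)+Nx_1\big)<M(\varepsilon-\eta)y_1T-VT^2. \tag{17}$$

*Step 5: combining the inequalities.* Put $L=\sqrt N+\sqrt{2U}$. By Cauchy–Schwarz, the left side of (17) is at least $L^2x_1(1-x_1)$. With (16), this gives

$$M(\varepsilon-\eta)>\eta L^2+(1+\eta)L^2\frac{y_1}T+V\frac T{y_1}\ge\eta L^2+2L\sqrt{(1+\eta)V}.$$

Since $X=(1+\eta)V+\eta M(\varepsilon-\eta)$, we obtain $X>\big(\eta L+\sqrt{(1+\eta)V}\big)^2$. Equivalently,

$$\sqrt X-\eta\sqrt N>\eta\sqrt{2U}+\sqrt{(1+\eta)V}.$$

Square this inequality and use the identity

$$X+\eta^2N-2\eta^2U-(1+\eta)V=\eta\big(N+X-(1+\eta)U-2V\big),$$

both sides of which equal $\eta M(\varepsilon-2\eta+2\eta\varepsilon)$. Dividing by $\eta$ and rearranging yields

$$\big(\sqrt N-\sqrt X\big)^2>\big(\sqrt{(1+\eta)U}+\sqrt{2V}\big)^2.$$

Finally, $\eta<\varepsilon\le1/25$ implies $X<N$. Hence $\sqrt N>\Phi$, contradicting (2). ∎

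Lemma 4.3 turns this stability result into convergence.

**Corollary 4.13.** *Under the hypotheses of Theorem 4.12, including (2), the algorithm (3) converges.*

## 5 Divergence Beyond the Boundary

We now show that (2) is necessary. As in Antrobius and Zhang (2026), we use many identical states to isolate a three-dimensional invariant subspace, and a behavior policy that visits states independently. Our target chain is different, since it must mix quickly. The diagonal weights are those underlying Cain's (1976) criterion for $3\times3$ matrices.

In the next theorem, $N$ is a parameter. It equals the number of states when $n=1$.

**Theorem 5.1.** *Let $N\ge3$, $\eta>0$, and $\varepsilon\in(0,1)$ violate (2). Fix any $n\ge1$ and any learning rates satisfying Assumption 4.2. There is an MDP with $N+n-1$ states, and policies satisfying Assumption 4.1, such that*

$$t_{\rm mix}(\varepsilon)\le n,\qquad t_{\rm mix}(\varepsilon^{1/n})=1,$$

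*and the iterates (3), started from $v_0=0$ and $J_0=0$, satisfy $\|v_t\|\to\infty$ almost surely.*

*Proof.* Choose $\varepsilon'\in(0,\varepsilon)$ that still violates (2). In this proof, $X$, $U$, and $\Phi$ are evaluated at $\varepsilon'$.

*Step 1: an unstable limiting chain.* Take states $c_0,\dots,c_n,b_1,\dots,b_M$, and put $\lambda=(\varepsilon')^{1/n}$. Define a transition matrix $K$ as follows. With probability $\lambda$, each $b_j$ moves to $c_n$, and each $c_k$ with $k\ge2$ moves to $c_{k-1}$. All remaining probability, from every state, goes to $c_0$.

After $n$ steps, every $c_k$ has reached $c_0$. Every $b_j$ is at $c_1$ with probability $\varepsilon'$ and at $c_0$ otherwise.

Let $D$ be diagonal, with weight $d_0$ on $c_0$, weight $d_1$ on $c_1$, weight $d_2$ on each $b_j$, and zero elsewhere. Consider the vectors that vanish on $c_2,\dots,c_n$ and are constant on the $b_j$. This subspace is invariant under $D(I-K^n+\eta ee^\top)$, which acts on it as $\operatorname{diag}(d_0,d_1,d_2)\,C$ with

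$$C=\begin{pmatrix}\eta&\eta&\eta M\\ \eta-1&1+\eta&\eta M\\ \eta-1+\varepsilon'&\eta-\varepsilon'&1+\eta M\end{pmatrix}.$$

We have $\det C=\eta N$. The diagonal entries of $C$ are $\eta$, $1+\eta$, and $V$, and their complementary principal minors are $m_0=X$, $m_1=\eta U$, and $m_2=2\eta$.

Choose $d_k=\sqrt{m_k/C_{kk}}$. The elementary symmetric functions of the three eigenvalues are then

$$\sigma_1=\sqrt\eta\,\Phi,\qquad\sigma_2=d_0d_1d_2\sqrt\eta\,\Phi,\qquad\sigma_3=d_0d_1d_2\,\eta N.$$

Since $\Phi^2<N$, we have $\sigma_1\sigma_2-\sigma_3<0$. This quantity is the product of the three pairwise sums of the eigenvalues. That product is nonnegative if all real parts are nonnegative, so some eigenvalue has negative real part.

*Step 2: an ergodic instance.* Let $P_\pi=(1-\tau)K+\tau ee^\top/|\mathcal S|$ with $\tau>0$. As $\tau\to0$, its stationary distribution tends to the point mass at $c_0$, which is the only stationary distribution of $K$. The one-step and $n$-step distances from stationarity therefore tend to $\lambda$ and $\varepsilon'$. For small $\tau$, both mixing claims hold and the unstable eigenvalue persists.

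Fix such a $\tau$. Make the zero weights of $D$ slightly positive and normalize. By continuity, there is a nonempty relatively open set of positive probability vectors $d$ for which $\operatorname{diag}(d)B$ has an eigenvalue with negative real part.

Let the actions be the states, with action $a$ leading to state $a$. Put $\pi(a|s)=P_\pi(s,a)$, $\mu(a|s)=d(a)$, and $S_0\sim d$. Assumption 4.1 holds, and the states are i.i.d. with law $d_\mu=d$. In (4),

$$\det(I-\alpha_t\hat A_t)=1-\alpha_t\rho_{t:t+n-1}\big(1+\eta-\mathbb I\{S_t=S_{t+n}\}\big).$$

For a given $t$ and path $(s_0,\dots,s_n)$, this determinant vanishes only if $\prod_{k=1}^nd(s_k)$ takes one particular value. That is a null set of the simplex. We choose $d$ outside these countably many null sets.

*Step 3: rewards.* For $f\in\mathbb R^{\mathcal S}$, let $r(s,a)=f(s)-f(a)+\frac\eta n\sum f$. The $n$-step reward telescopes, giving $\hat r_t=\hat A_tf$. Thus $\xi_t=v_t-f$ satisfies

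$$\xi_{t+1}=(I-\alpha_t\hat A_t)\xi_t,\qquad\xi_0=-f.$$

By Lemma B.3, Lebesgue almost every $f$ gives $\|v_t\|\to\infty$ almost surely. ∎

Fix learning rates satisfying Assumption 4.2. Call $(\varepsilon,\eta,N)$ *safe* if (3) converges for every $N$-state MDP, every pair of policies satisfying Assumption 4.1, and every $n\ge t_{\rm mix}(\varepsilon)$.

**Corollary 5.2.** *Let $N\ge3$ and $\varepsilon\in(0,1)$.*

1. *For $\varepsilon\le1/4$, the triple is safe if $\varepsilon\le(1-2\varepsilon)\kappa\sqrt{\eta+1/N}$. It is not safe if $\varepsilon\ge\kappa\sqrt{\eta+1/N}$.*
2. *For $\varepsilon\le1/25$, the triple is safe if and only if (2) holds.*
3. *For $N\ge15000$, the triple is safe for every $\eta>0$ if and only if*

$$\varepsilon\le\frac{2+2\sqrt2}{\sqrt N+\sqrt2}.$$

*Proof.* Parts 1 and 2 combine Corollaries 4.11 and 4.13 with Lemma B.2 and Theorem 5.1 for $n=1$.

For part 3, $\Phi$ is continuous and increasing in $\eta$. So (2) holds for all $\eta>0$ exactly when $\sqrt N-1-\sqrt2\le\sqrt U$. Squaring gives $(N-2)\varepsilon\le\kappa(\sqrt N-\sqrt2)$, which is the stated bound. This bound is below $1/25$, so part 2 gives sufficiency. Theorem 5.1 gives necessity. ∎

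The logarithm in Corollary 4.11 is also necessary. Taking $\varepsilon=4^{-n}$ in Theorem 5.1 gives divergent instances with $t_{\rm mix}(1/4)=1$ whenever

$$n\le\frac14\log_2\frac1{\kappa^2(\eta+1/N)}.$$

## 6 Challenges and Open Problems

For $1/25<\varepsilon\le1/4$, we have not proved that (2) is sufficient. In that range, Corollary 5.2 locates the boundary up to the factor $1-2\varepsilon$. For $\varepsilon>1/4$, we have only Theorem 4.5 and the necessary condition (2). Finding the full range on which (2) is exact remains open.

Our guarantees are asymptotic. A longer look-ahead can increase the variance of the importance sampling ratios, so the best $n$ for a finite sample is a separate question. Our argument also concerns fixed policies, and it does not cover control or function approximation.

## 7 Related Work

**Average Reward RL.** Tsitsiklis and Van Roy (1999) analyze on-policy average reward TD with linear features. Abounadi et al. (2001) and Wan et al. (2021) prove off-policy convergence with local clocks. The closest works to ours are Blaser et al. (2026) and Antrobius and Zhang (2026). The former supplies the algorithm and its connection to $D$-stability. The latter shows that the stable values of $\eta$ for a fixed instance form a finite union of intervals, proves that the mean dynamics can be unstable, and observes divergence experimentally. We characterize convergence uniformly over all instances with a given size and mixing level.

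**Multi-Step Off-Policy Learning.** Long look-aheads are known to stabilize discounted off-policy TD with linear features (Lee, 2024). There, the discount makes the bootstrap term vanish as $n$ grows. Here, the bootstrap term has spectral radius one for every $n$, and stability comes from mixing.

**Matrix Stability Under Perturbations and $D$-stability.** Cain (1976) characterizes $D$-stability in dimension three, and Kushel (2019) surveys the general problem. Bierkens and Ran (2014) and Anehila and Ran (2022) study rank-one perturbations of singular $M$-matrices, giving sufficient conditions and counterexamples. Theorems 4.12 and 5.1 show that, among sufficiently well-mixed chains of any given size, the worst case reduces to a single $3\times3$ matrix.

## 8 Conclusion

Off-policy differential TD needs neither a local clock nor a small $\eta$ when its look-ahead is long enough. As $\eta+1/N\to0$, the distance from stationarity that it can tolerate is asymptotic to $(2+2\sqrt2)\sqrt{\eta+1/N}$. For mixing levels up to $1/25$, condition (2) describes the guarantee exactly.

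## Appendix A: Mathematical Background

**Lemma A.1 (Linear stochastic approximation).** *Let $\{Y_t\}$ be a finite irreducible aperiodic Markov chain, and let Assumption 4.2 hold. Let the matrix $A(Y_t)$ and the vector $b(Y_t)$ have stationary means $A$ and $b$. If $A$ is strictly positive stable, then*

$$v_{t+1}=v_t+\alpha_t\big(b(Y_t)-A(Y_t)v_t\big)$$

*converges almost surely to $A^{-1}b$.*

When $A+A^\top\succ0$, this is the finite-state case of Theorem 2 of Tsitsiklis and Van Roy (1997). In general, Lyapunov's theorem gives a symmetric $G\succ0$ with $GA+A^\top G\succ0$. The change of variable $v\mapsto G^{1/2}v$ reduces the claim to that case.

## Appendix B: Technical Lemmas

**Lemma B.1.** *Assumptions 4.1 and 4.6 imply (8) and (9).*

*Proof.* The first inequality in (8) is the dual form of the total variation bound. It implies $\operatorname{sp}(Pf)\le\frac12\operatorname{sp}(f)$.

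For the second, we use the multiplicative reversibilization of Fill (1991). Let $P^*$ be the adjoint of $P$ in $L^2(d_\pi)$. It is stochastic, so $\operatorname{sp}(P^*Pf)\le\frac12\operatorname{sp}(f)$. Every eigenvalue of the self-adjoint operator $P^*P$ on mean-zero vectors is therefore at most $1/2$. For such vectors, $\langle(Pf)^2\rangle\le\frac12\langle f^2\rangle$, and Cauchy–Schwarz gives

$$\mathcal E(f)\ge(1-2^{-1/2})\operatorname{Var}f\ge\tfrac14\operatorname{Var}f.$$

Both sides are unchanged by adding a constant to $f$.

For (9), the measure $\min\{P(j,\cdot),d_\pi\}$ has mass at least $1-\varepsilon$. Scaling it down gives a vector $0\le g\le e$ with $\langle g\rangle=1-\varepsilon$ and $g_kd_\pi(k)\le P_{jk}$. Hence

$$(Pf)_j\le\varepsilon\max f+\langle gf\rangle\le\varepsilon\max f+(1-\varepsilon)\langle f\rangle+\sqrt{\operatorname{Var}g\,\operatorname{Var}f}.$$

Now use $\operatorname{Var}g\le\varepsilon(1-\varepsilon)$ and (8). ∎

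**Lemma B.2.** *Let $N\ge3$ and $\zeta=\eta+1/N$. If $\kappa\sqrt\zeta\le\varepsilon\le1$, then (2) fails.*

*Proof.* The definitions give

$$X\le N\zeta(1+\varepsilon),\qquad V\le N\zeta,\qquad(1+\eta)U\le N(1-\varepsilon+\zeta).$$

Put $m=\varepsilon/2+\varepsilon^2/(2\kappa)<1$. Then

$$\sqrt X+\sqrt{2V}\le\sqrt N\,\frac\varepsilon\kappa\Big(1+\frac\varepsilon2+\sqrt2\Big)=m\sqrt N.$$

Since $\frac14-\frac1\kappa=\frac1{\kappa^2}$, we also have

$$(1-m)^2>1-\varepsilon+\varepsilon^2/\kappa^2\ge(1+\eta)U/N.$$

Together these give $\Phi<\sqrt N$. ∎

**Lemma B.3.** *Let Assumption 4.2 hold, and let $\{S_t\}$ be i.i.d. on a finite set. Let the matrix $\hat A_t$ be a fixed function of $(S_t,\dots,S_{t+n})$, with mean $A$. Suppose that $A$ has an eigenvalue with negative real part and that every $I-\alpha_t\hat A_t$ is invertible. Then, for Lebesgue almost every $\xi_0$, the sequence $\xi_{t+1}=(I-\alpha_t\hat A_t)\xi_t$ satisfies $\|\xi_t\|\to\infty$ almost surely.*

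*Proof.* Within each residue class of $t$ modulo $n+1$, the matrices $\hat A_t$ are independent and bounded. Since $\sum_t\alpha_t^2<\infty$, the series $\sum_t\alpha_t(\hat A_t-A)$ converges almost surely. Fix a sample path on which it does.

For $h\in(0,1)$, choose deterministic times $0=t_0<t_1<\cdots$ with $\sum_{t_k\le t<t_{k+1}}\alpha_t\to h$. Let $\Psi_k$ be the product of the factors $I-\alpha_t\hat A_t$ over the $k$-th block. Expanding the product gives

$$\limsup_k\|\Psi_k-(I-hA)\|\le C_0h^2, \tag{18}$$

where $C_0$ depends only on the bound on $\|\hat A_t\|$.

Choose $c>0$ so that $F=-A-cI$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Apply Lyapunov's theorem separately to the stable and unstable subspaces of $F$. This gives a symmetric $G$ with $F^\top G+GF\succeq2I$ such that $Q(\xi)=\xi^\top G\xi$ takes some positive values.

Fix $h$ sufficiently small, and put $\Lambda=1+2ch$. By (18), there is a $k_0$ such that

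$$Q(\Psi_k\xi)\ge\Lambda Q(\xi)+h\|\xi\|^2\qquad\text{for all }k\ge k_0\text{ and all }\xi.$$

So $\Lambda^{-k}Q(\xi_{t_k})$ is nondecreasing for $k\ge k_0$, with increments at least $h\Lambda^{-k-1}\|\xi_{t_k}\|^2$. There are two cases.

- If this sequence becomes positive, then $\liminf_k\Lambda^{-k}\|\xi_{t_k}\|^2>0$. Products within a block are uniformly bounded, so $\|\xi_{t_{k+1}}\|\le C_1\|\xi_t\|$ for $t_k\le t\le t_{k+1}$. Hence $\|\xi_t\|\to\infty$.
- If it stays nonpositive, its increments are summable. Hence $\Lambda^{-k/2}\xi_{t_k}\to0$.

The initial vectors with $\Lambda^{-k/2}\xi_{t_k}\to0$ form a linear subspace. It is proper, because the map $\xi_0\mapsto\xi_{t_{k_0}}$ is invertible and $Q$ takes positive values. Thus, on almost every sample path, almost every $\xi_0$ gives divergence. Fubini's theorem exchanges the two quantifiers. ∎
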